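# Optimal Compression Matrices for Signal Power Estimation and the Cost of an Unknown SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—We find the matrix with $K\ge2$ rows that minimizes the Cramér-Rao bound (CRB) for the power of a Gaussian signal in Gaussian noise of unknown power. The solution is exact at every signal-to-noise ratio (SNR). It requires only that the two covariances be known up to scale and not proportional, and that the noise covariance be nonsingular. It keeps the bins (generalized eigenvectors) of lowest and highest SNR, and the number of low bins never increases with the SNR. We then compute the exact worst-case loss incurred by fixing this number without knowing the SNR. The low-SNR and high-SNR designs of Romero and López-Valcarce, which were expected to be nearly optimal at all SNRs, can both lose a factor proportional to $K$. In contrast, a split that depends only on $K$ always comes within an explicit factor $R_K\le3/2$ of the optimal CRB, where $R_K\to1.4196\ldots$ No SNR-independent selection of bins has a better guarantee. For unrestricted SNR-independent matrices and large $K$, the best guarantee lies between $9/7$ and $R_K$.**

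***Index Terms*—Compressive covariance sensing, Cramér-Rao bound, eigenvalue interlacing, minimax design.**

## I. Introduction

This paper studies how to choose $K$ linear measurements of a noisy Gaussian signal in order to estimate its power. The covariances of the signal and of the noise are known up to scale, and a design is judged by its Cramér-Rao bound (CRB).

The problem arises in spectrum sensing with sub-Nyquist receivers, where the spectral shape of a transmission is often known and its received power is not. It belongs to compressive covariance sensing [1].

The closest work is that of Romero and López-Valcarce [2], who posed the problem. For unknown noise power, their Theorems 1 and 2 give samplers that keep the frequency bins of lowest and highest signal-to-noise ratio (SNR). These theorems use a circulant approximation and concern the limits of low and high SNR. They also optimize a relaxation of the CRB that need not be tight. From the similarity of the two solutions, [2] suggests that they are nearly optimal at all SNRs. We know of no later work that settles either the exact problem or this suggestion.

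Extreme generalized eigenvectors are known to be optimal for discriminating between two zero-mean Gaussian laws [3]–[5], and we borrow from that literature the reduction by eigenvalue interlacing. The divergences in [5] are sums over the eigenvalues, whereas here the nuisance parameter couples them. In the low-SNR limit our criterion becomes the variance of the retained eigenvalues. Two-tailed selections for that criterion are familiar from subsampling in linear regression, with equal tails [6] or optimized ones [7]. For unknown SNR we use the standardized worst-case criterion of experimental design [8].

Our goal is to solve the design problem exactly and to determine what is lost when the SNR is not available to the designer. For unknown noise power and $K\ge2$, we prove the following.

- Theorem 1 gives the optimum over all matrices at every SNR, with no relaxation or circulant approximation. It also shows that the optimal split is monotone in the SNR.
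- Theorem 2 gives, for each split, the exact worst-case ratio of its CRB to the optimal CRB. The worst case is over all dimensions, spectra and SNRs.
- The best split has ratio $R_K\le3/2$, which is minimax among selections of bins (Corollary 1). The two designs of [2] have worst-case ratios of at least $K-1$ and $(K+2)/4$ (Corollary 2). Hence their near-optimality does not hold in general.
- For large $K$, matrices that mix bins cannot bring the guarantee down to $9/7$ (Theorem 3). For each given spectrum, a concave program determines the best guarantee of such matrices within a factor $K/(K-1)$ (Theorem 4).

Sec. II sets up the model. Sections III and IV treat known and unknown noise power. Sec. V gives an example and Sec. VI concludes.

## II. Problem Formulation

We observe
$$\boldsymbol y=\boldsymbol\Phi\boldsymbol x,\qquad \boldsymbol x\sim\mathcal{CN}(\boldsymbol 0,\alpha^2\boldsymbol\Sigma_s+\sigma^2\boldsymbol\Sigma_w),$$
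where $\alpha^2,\sigma^2>0$ and the *sampler* $\boldsymbol\Phi\in\mathbb C^{K\times L}$ has rank $K$, with $2\le K<L$. The matrices $\boldsymbol\Sigma_s\succeq\boldsymbol 0$ and $\boldsymbol\Sigma_w\succ\boldsymbol 0$ are known and not proportional. They need not be Toeplitz or commute. We write $D=L-K$, and $\rho=\alpha^2/\sigma^2$ for the SNR.

Let $\boldsymbol\Sigma_s\boldsymbol e_l=\lambda_l\boldsymbol\Sigma_w\boldsymbol e_l$, where the $\boldsymbol e_l$ are $\boldsymbol\Sigma_w$-orthonormal and $0\le\lambda_1\le\dots\le\lambda_L$. We call $(\lambda_l)$ the *spectrum* and $\boldsymbol e_l^H\boldsymbol x$ the $l$-th *bin*. A *selection* is a sampler that outputs $K$ bins, up to an invertible transformation. For circulant covariances the bins can be taken to be frequency bins. Every spectrum occurs with white noise and a circulant $\boldsymbol\Sigma_s$, and its scale can be absorbed in $\rho$.

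The *compressed spectrum* $\mu_1\le\dots\le\mu_K$ consists of the eigenvalues of $(\boldsymbol\Phi\boldsymbol\Sigma_w\boldsymbol\Phi^H)^{-1}\boldsymbol\Phi\boldsymbol\Sigma_s\boldsymbol\Phi^H$. After whitening the noise, Poincaré's separation theorem and its converse by Fan and Pall [9] read as follows.

**Lemma 1** ([9])**.** *Numbers $\mu_1\le\dots\le\mu_K$ form the compressed spectrum of some sampler if and only if $\lambda_k\le\mu_k\le\lambda_{k+D}$ for all $k$.*

An invertible transformation makes the entries of $\boldsymbol y$ independent, with variances $\alpha^2\mu_k+\sigma^2$. The Fisher information matrix of $(\alpha^2,\sigma^2)$ is therefore
$$\boldsymbol F=\sum_{k=1}^K\frac1{(\alpha^2\mu_k+\sigma^2)^2}\begin{bmatrix}\mu_k^2&\mu_k\\ \mu_k&1\end{bmatrix}.\tag{1}$$

For a positive vector $\boldsymbol v$ of any length $N$, put $P=\sum_k v_k$, $Q=\sum_k v_k^2$ and
$$J(\boldsymbol v)=\min_{c\in\mathbb R}\sum_k(1-cv_k)^2=N-\frac{P^2}{Q}.\tag{2}$$
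The minimum is attained at $c=P/Q$. The function $J$ is invariant under scaling of $\boldsymbol v$, and it does not decrease when entries are appended. For a sampler, let $J_\rho(\boldsymbol\Phi)=J(\boldsymbol v)$ with $v_k=1/(1+\rho\mu_k)$.

**Lemma 2.**

*(a) If $\sigma^2$ is unknown, the CRB for $\alpha^2$ is $\alpha^4/J_\rho(\boldsymbol\Phi)$.*

*(b) The derivative $\partial J/\partial v_k$ has the sign of $v_kP-Q=\sum_{l\ne k}v_l(v_k-v_l)$, a quantity that increases with $v_k$.*

*(c) As $\rho\to0$,*
$$J_\rho(\boldsymbol\Phi)/\rho^2\to V(\boldsymbol\Phi):=\min_t\sum_k(\mu_k-t)^2.$$

*Proof:* The reciprocal of the CRB is
$$F_{11}-\frac{F_{12}^2}{F_{22}}=\min_t\sum_k\frac{(\mu_k+t)^2}{(\alpha^2\mu_k+\sigma^2)^2}.$$
Substituting $c=1-\rho t$ gives (a). Part (b) follows from $\partial J/\partial v_k=2P(v_kP-Q)/Q^2$. For (c), insert $v_k=1-\rho\mu_k+O(\rho^2)$ in $J=(K/Q)\sum_k(v_k-P/K)^2$. ∎

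## III. Samplers for Known Noise Power

If $\sigma^2$ is known, the CRB is $1/F_{11}$. By (1), $F_{11}$ increases with each $\mu_k$. Lemma 1 then shows that selecting the $K$ highest bins is optimal at every SNR.

This immediate consequence of interlacing extends the two limiting cases in [2, Sec. III]. Its counterpart for detection appears in [5]. With unknown noise power, the optimal sampler does depend on the SNR.

## IV. Samplers for Unknown Noise Power

For $0\le i\le K$, let $\boldsymbol\Phi_i$ select the $i$ lowest and the $K-i$ highest bins, which are indexed by
$$S_i=\{1,\dots,i\}\cup\{i+D+1,\dots,L\}.$$
With $u_l=1/(1+\rho\lambda_l)$, so that $u_1\ge\dots\ge u_L$, define
$$P_i=\sum_{l\in S_i}u_l,\qquad Q_i=\sum_{l\in S_i}u_l^2,\qquad J_i=J_\rho(\boldsymbol\Phi_i)=K-\frac{P_i^2}{Q_i}.$$

### A. Given SNR

Let $i(\rho)$ be the smallest maximizer of $J_i$ over $1\le i\le K-1$. Given the sorted spectrum, running sums yield it in $O(K)$ operations.

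**Theorem 1.**

*(a) For every $\rho>0$, the sampler $\boldsymbol\Phi_{i(\rho)}$ minimizes the CRB over all samplers. Every minimizer has the compressed spectrum of one of $\boldsymbol\Phi_0,\dots,\boldsymbol\Phi_K$.*

*(b) The index $i(\rho)$ is nonincreasing in $\rho$.*

*Proof:* (a) Let $\boldsymbol z^{(i)}\in\mathbb R^K$ have $k$-th entry $u_k$ for $k\le i$ and $u_{k+D}$ for $k>i$. This is the vector $\boldsymbol v$ of $\boldsymbol\Phi_i$.

For an arbitrary sampler, $\boldsymbol v$ is nonincreasing, and Lemma 1 gives $u_{k+D}\le v_k\le u_k$. Its sum $P$ thus lies in $[P_0,P_K]$. Choose $1\le i\le K$ and $\delta\in[0,1]$ such that
$$\boldsymbol z=(1-\delta)\boldsymbol z^{(i-1)}+\delta\boldsymbol z^{(i)}$$
also has sum $P$. We have $z_k\ge v_k\ge v_i$ for $k<i$, and $z_k\le v_k\le v_i$ for $k>i$. Hence
$$\|\boldsymbol z\|^2-\|\boldsymbol v\|^2=\|\boldsymbol z-\boldsymbol v\|^2+2\sum_k(z_k-v_k)(v_k-v_i)\ge\|\boldsymbol z-\boldsymbol v\|^2.$$
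With $\kappa=\max_{0\le j\le K}\sqrt{Q_j}/P_j$, it follows that
$$\|\boldsymbol v\|\le\|\boldsymbol z\|\le(1-\delta)\sqrt{Q_{i-1}}+\delta\sqrt{Q_i}\le\kappa P.\tag{3}$$
By (2), $J(\boldsymbol v)\le\max_jJ_j$.

Equality in (3) requires $\boldsymbol v=\boldsymbol z$. It also requires that $\delta\in\{0,1\}$ or that $\boldsymbol z^{(i-1)}$ and $\boldsymbol z^{(i)}$ be parallel. In the latter case these vectors are equal, since they share a positive entry. So an optimal $\boldsymbol v$ is one of the $\boldsymbol z^{(j)}$.

By Lemma 2(b), $J$ does not decrease when the largest entry is raised or the smallest is lowered. Thus $J_0\le J_1$ and $J_K\le J_{K-1}$, which completes (a).

(b) By scale invariance, we may take $u_l=1/(\tau+\lambda_l)$ with $\tau=1/\rho$. Primes denote derivatives in $\tau$, so $u_l'=-u_l^2$.

Suppose that $j=i(\rho_0)\ge2$, and put $a=u_j$ and $b=u_{j+D}$. Since $J_j>J_{j-1}$ at $\rho_0$, we have $a>b$ for all $\tau$. Let $P$, $Q$ and $E$ be the sums of $u_l$, $u_l^2$ and $u_l(u_l-a)(u_l-b)$ over $S_{j-1}\cap S_j$. None of these $u_l$ lies in $(b,a)$, so $E\ge0$. Also $P\ge u_1\ge a$. Expanding gives
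$$J_j-J_{j-1}=\frac{(a-b)\,G}{(Q+a^2)(Q+b^2)},\qquad G=(a+b)(P^2-Q)+2P(ab-Q).$$
Using $P'=-Q$ and $Q'=-2[E+(a+b)Q-abP]$, we obtain
$$\tfrac12\big[G'+(a+b)G\big]=(a+b+2P)E+(Q^2-abP^2)+\big[(a^2+b^2)Q-ab(a+b)P\big].\tag{4}$$
Put $g=\sqrt{ab}$. At a zero of $G$,
$$\frac QP-g=\frac{(a+b-2g)(P-g)}{a+b+2P}>0.$$
Since $a^2+b^2\ge g(a+b)$, the right side of (4) is then positive. Thus $G'>0$ at every zero of $G$. As $G>0$ at $\tau=1/\rho_0$, it stays positive for larger $\tau$. That is, $J_j>J_{j-1}$ for all $\rho\le\rho_0$.

Fix such a $\rho$. We have
$$Q_k-Q_{k-1}=(u_k+u_{k+D})(P_k-P_{k-1}),$$
and the slopes $u_k+u_{k+D}$ are nonincreasing. So $Q_k=\psi(P_k)$ for a positive concave function $\psi$ on $[P_0,P_K]$. The function $P^2/Q$ is jointly convex and decreasing in $Q$, so $K-P^2/\psi(P)$ is concave in $P$. Therefore $J_j>J_{j-1}$ implies $J_k\le J_{j-1}$ for all $k<j$, and $i(\rho)\ge j$. ∎

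The SNR axis thus splits into at most $K-1$ intervals, each served by a single optimal sampler. In particular, the limits $i(0)$ and $i(\infty)$ exist. The samplers $\boldsymbol\Phi_{i(0)}$ and $\boldsymbol\Phi_{i(\infty)}$ are exactly optimal at all sufficiently low and all sufficiently high SNRs, respectively.

When a relaxation in [2] has a fractional solution, the resulting sampler mixes two bins. The sum of its compressed spectrum lies strictly between those of two consecutive $\boldsymbol\Phi_i$. By Theorem 1(a), such a sampler is not optimal at any SNR.

### B. Unknown SNR: Selections of Bins

The SNR depends on the power being estimated, so the designer usually does not know it. Let $J^\star_\rho=J_{i(\rho)}$, which is positive because $\lambda_1<\lambda_L$. Define the *loss*
$$\mathcal L_\rho(\boldsymbol\Phi)=J^\star_\rho/J_\rho(\boldsymbol\Phi).$$
This is the CRB of $\boldsymbol\Phi$ divided by the smallest CRB of any sampler at that SNR.

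For $1\le i\le K-1$, let
$$A_i=\frac{K-1}{K-i},\qquad B_i=1+\frac{\lfloor(K-i)^2/4\rfloor}{iK}.$$
Let $\Lambda_i$ be the spectrum with $K$ entries equal to $0$, $K$ entries equal to $\xi_i$ and $n_i$ entries equal to $1$, where
$$n_i=\lceil(K-i)/2\rceil,\qquad \xi_i=n_i/(n_i+i).$$

**Theorem 2.** *Let $1\le i\le K-1$. For every spectrum and every $\rho>0$,*
$$\mathcal L_\rho(\boldsymbol\Phi_i)\le\begin{cases}A_i&\text{if } i(\rho)\le i,\\ B_i&\text{if } i(\rho)>i.\end{cases}$$
*The supremum of $\mathcal L_\rho(\boldsymbol\Phi_i)$ over all $L$, spectra and SNRs equals $\max\{A_i,B_i\}$. The same supremum is obtained on $\Lambda_i$ alone.*

*Proof:* Write $j=i(\rho)$.

*Case $j\le i$.* Put $r_l=1-u_lP_i/Q_i$, which is nondecreasing in $l$. Then $J_i=\sum_{l\in S_i}r_l^2$, and (2) gives
$$J_j\le\sum_{l\in S_j}r_l^2=J_i+\sum_{k=j+1}^i(r_{k+D}^2-r_k^2).$$
If $r_{k+D}\le0$, the $k$-th term is nonpositive. Otherwise $r_{k+D}^2\le r_l^2$ for each of the $K-i$ indices $l>i+D$. These all belong to $S_i$, so the term is at most $J_i/(K-i)$. Hence
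$$J_j\le\frac{K-j}{K-i}J_i\le A_iJ_i.$$

*Case $j>i$.* Put $m=j-i$ and $n=K-j\ge1$. Partition $S_j$ into
$$M=\{i+1,\dots,j\},\qquad T=\{1,\dots,i\}\cup\{j+D+1,\dots,L\}.$$
Let $P_T$, $Q_T$ and $J_T$ refer to the vector $(u_l)_{l\in T}$. Since $T\subseteq S_i$, we have $J_T\le J_i$. Rescale all the $u_l$ so that $P_T=Q_T$. Then
$$J_T=\sum_{l\in T}(1-u_l)^2=\sum_{l\in T}(1-u_l)=i+n-Q_T.\tag{5}$$
We bound $J_T$ from below and $J_j-J_T$ from above, both in terms of $a=u_i$.

First we show that $a>1$. If $u_jP_j\le Q_j$, then by Lemma 2(b) lowering the entry $u_j$ to $u_{j+D}$ would give $J_{j-1}\ge J_j$. This contradicts the definition of $j$. So $c_j=P_j/Q_j$ satisfies $c_ju_l>1$ for all $l\le j$. In the identity
$$\sum_{l\in S_j}u_l(1-c_ju_l)=0,$$
the terms indexed by $M$ are therefore negative. The remaining terms sum to $Q_T(1-c_j)$, so $c_j<1$ and $a>1/c_j>1$.

Each of the $i$ low bins of $T$ has $u_l-1\ge a-1$. By (5), $\sum_{l\in T}(1-u_l)\ge0$. Hence the sum of $1-u_l$ over the $n$ high bins of $T$ is at least $i(a-1)$. The Cauchy-Schwarz inequality yields
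$$J_T\ge i(a-1)^2+\frac{i^2(a-1)^2}{n}=\frac{i(i+n)}{n}(a-1)^2.\tag{6}$$

Next consider the convex function
$$\phi(c)=Q_T(c-1)^2+\sum_{l\in M}\big(\max\{cu_l-1,0\}\big)^2.$$
Near $c_j$ it equals $\sum_{l\in S_j}(1-cu_l)^2-J_T$. So $c_j$ is a local, hence global, minimizer, and $\min\phi=J_j-J_T$. Moreover, $Q_T\le i+n$ by (5), and $u_l\le a$ on $M$. It follows that
$$J_j-J_T\le\min_{c\ge0}\big[(i+n)(c-1)^2+m(ca-1)^2\big]=\frac{(a-1)^2}{1/m+a^2/(i+n)}\le\frac{m(i+n)}K(a-1)^2.\tag{7}$$
The last step uses $a>1$ and $i+n+m=K$. Combining (6) and (7), and using $m+n=K-i$, we get
$$J_j\le\Big(1+\frac{mn}{iK}\Big)J_T\le B_iJ_i.$$

*Sharpness.* Take the spectrum $\Lambda_i$. As $\rho\to\infty$, a selection containing $h\ge1$ zero eigenvalues has $J_\rho\to K-h$. Therefore $J_\rho^\star\to K-1$ and $\mathcal L_\rho(\boldsymbol\Phi_i)\to A_i$.

For low SNR, the eigenvalues selected by $\boldsymbol\Phi_i$ have mean $\xi_i$, and
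$$V(\boldsymbol\Phi_i)=i\xi_i^2+n_i(1-\xi_i)^2=\frac{in_i}{i+n_i},\qquad V(\boldsymbol\Phi_{K-n_i})=\frac{n_i(K-n_i)}K.\tag{8}$$
The second quantity is $B_i$ times the first. By Lemma 2(c), $\liminf_{\rho\to0}\mathcal L_\rho(\boldsymbol\Phi_i)\ge B_i$. ∎

At fixed $\rho$, the loss of $\boldsymbol\Phi_i$ is continuous in the spectrum. The supremum over spectra is thus unchanged if the eigenvalues are required to be positive and distinct.

To balance the two bounds, define
$$R_K=\min_{1\le i\le K-1}\max\{A_i,B_i\},$$
and let $i_K$ attain the minimum. Let $t^\star\approx0.2956$ be the real root of $t^3+t^2+3t=1$.

**Corollary 1.** *The sampler $\boldsymbol\Phi_{i_K}$ has loss at most $R_K$ for every spectrum and SNR. Conversely, there is a spectrum on which every selection has $\sup_\rho\mathcal L_\rho\ge R_K$. Moreover, $R_K\le3/2$ for all $K\ge2$, and as $K\to\infty$,*
$$\frac{i_K}K\to t^\star,\qquad R_K\to\frac1{1-t^\star}=1.4196\ldots$$

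*Proof:* The first claim is Theorem 2. The converse is trivial if $R_K=1$. Otherwise, since $A_1=1$, there is a largest $i$ with $A_i<R_K$, and it satisfies $B_i\ge R_K$. On $\Lambda_i$, consider a selection $\boldsymbol\Phi$ with $h$ zero eigenvalues.

- If $h>i$, its loss tends to $A_h\ge R_K$ as $\rho\to\infty$, or is infinite if $h=K$.
- If $h\le i$, then $V(\boldsymbol\Phi)\le\sum_k(\mu_k-\xi_i)^2\le V(\boldsymbol\Phi_i)$. By (8), $\liminf_{\rho\to0}\mathcal L_\rho(\boldsymbol\Phi)\ge B_i\ge R_K$.

The choice $i=\lceil K/3\rceil$ gives $A_i\le3/2$ and $B_i\le4/3$. Finally, if $i/K\to t$, then $A_i\to1/(1-t)$ and $B_i\to(1+t)^2/(4t)$. On $(0,1)$ the first limit increases, the second decreases, and they cross at $t^\star$. ∎

For large $K$, one should therefore spend about 30% of the measurements on the lowest bins and the rest on the highest. This rule uses the order of the bins but not their eigenvalues.

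We now compare it with the designs of [2]. For distinct positive eigenvalues, those designs come from the problems
$$\text{maximize }\ \min_t\sum_lp_l(\lambda_l-t)^2,\qquad\text{minimize }\ \frac{(\sum_lp_l/\lambda_l)^2}{\sum_lp_l/\lambda_l^2},\tag{9}$$
for low and high SNR respectively, subject to $0\le p_l\le1$ and $\sum_lp_l=K$. By [2, Theorems 1 and 2], each solution is a convex combination of the indicators of $S_{k-1}$ and $S_k$ for some $k$. The associated sampler keeps the $K-1$ common bins and one combination of the other two.

**Corollary 2.** *Over all $L$, spectra and SNRs, the worst-case loss of $\boldsymbol\Phi_{i(0)}$ is exactly $K-1$, and that of $\boldsymbol\Phi_{i(\infty)}$ is exactly $B_1\ge(K+2)/4$. The low-SNR and high-SNR designs of [2] have worst-case losses of at least $K-1$ and $B_1$, respectively. This holds even for white noise and a circulant signal covariance with distinct positive eigenvalues.*

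*Proof:* Since $i(\infty)\le i(\rho)\le i(0)$, Theorem 2 gives the upper bounds $A_{i(0)}\le K-1$ and $B_{i(\infty)}\le B_1$. The lower bounds are trivial for $K=2$. For $K\ge3$, we perturb a spectrum by adding $\epsilon+l\epsilon^2$ to $\lambda_l$, with $\epsilon>0$ small.

Consider the perturbed $\Lambda_{K-1}$. The mean $\bar\lambda$ of the eigenvalues indexed by $S_{K-1}$ tends to $\xi_{K-1}=1/K$ as $\epsilon\to0$. For small $\epsilon$, these $K$ eigenvalues are strictly farther from $\bar\lambda$ than all the others. Taking $t=\bar\lambda$ shows that the indicator of $S_{K-1}$ is the unique solution of the first problem in (9). Hence both the low-SNR design of [2] and, by Lemma 2(c), $\boldsymbol\Phi_{i(0)}$ equal $\boldsymbol\Phi_{K-1}$.

Now consider the perturbed $\Lambda_1$. As $\epsilon\to0$, the ratio $\epsilon/\lambda_l$ tends to $1$ for $l\le K$ and to $0$ otherwise. The second objective in (9) therefore tends to $w=\sum_{l\le K}p_l$, uniformly over $w\ge1/2$. At the indicator of $S_j$ we have $w=j$, and the objective equals $K-\lim_{\rho\to\infty}J_j$. So $i(\infty)=1$ for small $\epsilon$.

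Since $w=1/2$ is feasible, the minimizer in (9) has $w<1$ for small $\epsilon$. The high-SNR design of [2] thus keeps the $K-1$ highest bins. Its vector $\boldsymbol v$ differs from that of $\boldsymbol\Phi_1$ only in the largest entry, which is at most $u_1$. By Lemma 2(b), its loss is at least that of $\boldsymbol\Phi_1$ at every SNR.

In both cases, let $\epsilon\to0$ at fixed $\rho$, take the supremum over $\rho$, and apply Theorem 2. ∎

### C. Unknown SNR: General Matrices

The converse in Corollary 1 concerns selections. A matrix that mixes bins is no better than the best selection at a given SNR, but it might offer a better compromise across SNRs. The next result limits the possible gain.

**Theorem 3.** *If $K$ is a multiple of $12$, or is sufficiently large, there is a spectrum on which every sampler has $\sup_\rho\mathcal L_\rho>9/7$.*

*Proof:* Suppose first that $12$ divides $K$. Take the eigenvalues $0$, $1$ and $2$ with multiplicities $K$, $K$ and $K/3$.

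Selecting $2K/3$ zeros and $K/3$ twos gives $V=8K/9$. Selecting $K/12$ zeros, $7K/12$ ones and $K/3$ twos gives, at $\rho=8$,
$$J_\rho=K\Big(1-\frac{308^2}{12\cdot25756}\Big)>0.693K.$$
If $\sup_\rho\mathcal L_\rho(\boldsymbol\Phi)=R<\infty$, these two comparisons imply
$$\tfrac{55}{81}V(\boldsymbol\Phi)+J_{\rho=8}(\boldsymbol\Phi)>1.296K/R.\tag{10}$$

Take $t=1$ in the definition of $V$ and $c=5/4$ in (2). This bounds the left side of (10) by $\sum_kf(\mu_k)$, where
$$f(\mu)=\frac{55}{81}(\mu-1)^2+\Big(1-\frac5{4\omega}\Big)^2,\qquad\omega=1+8\mu.$$
The identity
$$f(1)-f(\mu)=\frac{5(9-\omega)(\omega-1)\big[11(\omega-4)^2+4\big]}{5184\,\omega^2}$$
shows that $f\le f(1)$ on $[0,1]$. On $[1,2]$, $f$ is increasing. By Lemma 1, all $\mu_k$ lie in $[0,2]$, and $\mu_k\le1$ for $k\le2K/3$. Therefore
$$\sum_kf(\mu_k)\le\frac K3\big[2f(1)+f(2)\big]=\frac K3\Big[2\Big(\frac{31}{36}\Big)^2+\frac{55}{81}+\Big(\frac{63}{68}\Big)^2\Big]<1.007K.$$
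Thus $R>1.296/1.007>9/7$.

For general $K$, replace $K/3$ and $K/12$ by their integer parts and adjust the other counts so that each selection has $K$ bins. Each estimate changes by $o(K)$, so the strict inequality persists for large $K$. ∎

For a given spectrum, the best general matrix can be found up to a small factor. We follow the usual practice of optimizing over measures and then rounding; see, e.g., [10]. Here the rounding must respect interlacing and work at all SNRs at once.

Let $\mathcal N$ be the convex set of measures $\nu=\nu_1+\dots+\nu_K$, where $\nu_k$ is a probability measure on $[\lambda_k,\lambda_{k+D}]$. For a nonempty set $\mathcal R$ of SNRs, define
$$J_\rho(\nu)=\min_c\int\Big(1-\frac c{1+\rho\mu}\Big)^2d\nu(\mu),\qquad \eta=\sup_{\nu\in\mathcal N}\ \inf_{\rho\in\mathcal R}\frac{J_\rho(\nu)}{J^\star_\rho}.$$
The function maximized is concave in $\nu$, since it is an infimum of linear functions. Define also
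$$q(s)=\min\{\mu\ge\lambda_1:\nu([\lambda_1,\mu])\ge s\},\qquad s_k=\frac{(k-1)K}{K-1}.$$

**Theorem 4.** *For every $\nu\in\mathcal N$, there is a sampler $\boldsymbol\Phi$ with compressed spectrum $\mu_k=q(s_k)$. It satisfies*
$$J_\rho(\boldsymbol\Phi)\ge\frac{K-1}K\,J_\rho(\nu)\quad\text{for all }\rho>0.\tag{11}$$
*Consequently,*
$$\frac1\eta\le\inf_{\boldsymbol\Phi}\ \sup_{\rho\in\mathcal R}\mathcal L_\rho(\boldsymbol\Phi)\le\frac K{K-1}\cdot\frac1\eta.$$

*Proof:* We have $\mu_1=\lambda_1$. For $k\ge2$, we have $k-1<s_k\le k$. The mass of $\nu$ strictly below $\lambda_k$ is at most $k-1$, and its mass up to $\lambda_{k+D}$ is at least $k$. Thus $\lambda_k\le\mu_k\le\lambda_{k+D}$, and Lemma 1 provides the sampler.

Fix $\rho$, and let $c>0$ attain (2) for this sampler. The function $r(\mu)=1-c/(1+\rho\mu)$ is increasing. Writing $r_+$ and $r_-$ for its positive and negative parts, we have
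$$r(q(s))^2\le r_-(\mu_k)^2+r_+(\mu_{k+1})^2\qquad\text{for }s_k\le s\le s_{k+1}.$$
Each of these intervals has length $K/(K-1)$. Summing over them gives
$$J_\rho(\nu)\le\int_0^Kr(q(s))^2\,ds\le\frac K{K-1}\sum_kr(\mu_k)^2,$$
which is (11). The upper bound on the minimax loss follows. The lower bound holds because the counting measure of every compressed spectrum belongs to $\mathcal N$. ∎

The set $\mathcal N$ also contains all averages of these counting measures. Thus a preset schedule of different samplers over independent blocks improves on a suitable fixed sampler by at most a factor $K/(K-1)$, simultaneously at all SNRs.

## V. Numerical Example

Take $K=15$, as in the example of [2]. Then $i_K=5$ and $R_K=7/5$. The table lists limiting losses on the spectra $\Lambda_1$ and $\Lambda_{14}$, computed from (2) and Lemma 2(c). The last column is given by Theorem 2.

| Sampler | $\Lambda_1$, $\rho\to0$ | $\Lambda_{14}$, $\rho\to0$ | Either spectrum, $\rho\to\infty$ | Worst case over spectra and SNRs |
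|---|---|---|---|---|
| $\boldsymbol\Phi_1$ | 4.27 | 1.13 | 1.00 | 4.27 |
| $\boldsymbol\Phi_5$ | 1.20 | 1.07 | 1.40 | **1.40** |
| $\boldsymbol\Phi_7$ | 1.03 | 1.05 | 1.75 | 1.75 |
| $\boldsymbol\Phi_{14}$ | 4.00 | 1.00 | 14.00 | 14.00 |

On $\Lambda_{14}$, the low-SNR optimum is $\boldsymbol\Phi_{14}$. At low SNR the CRB of $\boldsymbol\Phi_5$ is only 7% larger, whereas at high SNR it is ten times smaller. On $\Lambda_1$, the high-SNR optimum $\boldsymbol\Phi_1$ loses more than a factor of four at low SNR. The nearly equal split $\boldsymbol\Phi_7$ also has a worse guarantee than $\boldsymbol\Phi_5$.

## VI. Conclusions

With unknown noise power, the CRB is minimized at every SNR by selecting bins from the two ends of the spectrum. The optimal split shifts monotonically toward the high bins as the SNR grows. A design tuned to either SNR limit can lose a factor proportional to $K$. A fixed split loses at most $R_K\le3/2$, and this guarantee is exactly minimax among selections.

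For general SNR-independent matrices, we have determined the minimax loss of each spectrum within a factor $K/(K-1)$. We have not determined its exact supremum over spectra, which for large $K$ lies between $9/7$ and $R_K$.

## References

[1] D. Romero, D. D. Ariananda, Z. Tian, and G. Leus, "Compressive covariance sensing: Structure-based compressive sensing beyond sparsity," *IEEE Signal Process. Mag.*, vol. 33, no. 1, pp. 78–93, 2016.

[2] D. Romero and R. López-Valcarce, "Nearly-optimal compression matrices for signal power estimation," in *IEEE Int. Workshop Signal Process. Advances Wireless Commun.*, 2014.

[3] T. T. Kadota and L. A. Shepp, "On the best finite set of linear observables for discriminating two Gaussian signals," *IEEE Trans. Inf. Theory*, vol. 13, no. 2, pp. 278–284, 1967.

[4] A. Dwivedi, S. Wang, and A. Tajer, "Discriminant analysis under $f$-divergence measures," *Entropy*, vol. 24, no. 2, art. 188, 2022.

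[5] B. Chen and J. Kortje, "Divergence maximizing linear projection for supervised dimension reduction," arXiv:2408.05827, 2024.

[6] H. Wang, M. Yang, and J. Stufken, "Information-based optimal subdata selection for big data linear regression," *J. Amer. Statist. Assoc.*, vol. 114, pp. 393–405, 2019.

[7] T. Reuter and R. Schwabe, "Optimal subsampling design for polynomial regression in one covariate," arXiv:2301.03295, 2023.

[8] H. Dette, "Designing experiments with respect to 'standardized' optimality criteria," *J. Roy. Statist. Soc. B*, vol. 59, pp. 97–110, 1997.

[9] K. Fan and G. Pall, "Imbedding conditions for Hermitian and normal matrices," *Canad. J. Math.*, vol. 9, pp. 298–304, 1957.

[10] F. Pukelsheim and S. Rieder, "Efficient rounding of approximate designs," *Biometrika*, vol. 79, pp. 763–770, 1992.
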